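\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}{Assumption}[section]
\newcommand{\one}{\mathbf{1}}

\title{Why Aligned Chain-of-Thought Helps: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markovian model of Chain-of-Thought (CoT) prompting due to Wang, Dong and Lei, the number of demonstrations needed for a $T$-step task falls like $1/T$ when all steps share a transition kernel. Their proof controls visit counts with a Bernstein inequality for nonreversible Markov chains and then treats each row as a multinomial sample. We replace both stages by one induction on a reweighted transition matrix. The proof is self-contained, and the only tail bound it uses is Markov's inequality. The original rate needs a constant that depends on the pseudo-spectral gap: we show that it is false with an absolute constant. Our bound implies the rate with this dependence restored, improves its coverage term, and has explicit constants. The companion theorems on direct inference and misaligned CoT follow from the one-step case of the same lemma.
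\end{abstract}

\section{Introduction}

Chain-of-Thought (CoT) prompting shows a language model the intermediate steps of solved examples \citep{wei2022}. \citet{wang2026} give a statistical explanation of its benefit. They regard a demonstration as a $T$-step path of a finite Markov chain, and the model as a rule that counts transitions and follows the most frequent ones. Their main theorem (Theorem~4.2 there) concerns \emph{aligned} tasks, in which every step has the same kernel. One demonstration then supplies $T$ votes about that kernel, and the sample complexity gains a factor $1/T$.

The difficulty is that these votes are dependent. The number of votes cast in a row is random, it is influenced by how earlier votes fell, and every path starts out of equilibrium. Existing arguments use a separate tool for each of these issues, the heaviest being a Bernstein inequality for nonreversible chains \citep{paulin2015}. This leads us to ask:
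\begin{center}
\emph{Can the $1/T$ gain be proved without showing that visit counts concentrate?}
\end{center}
It can. We bound the probability that a wrong successor ties or beats the right one directly in terms of \textbf{expected} visit counts. Mixing is then needed only to estimate expectations, which takes Cauchy--Schwarz and a geometric series.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:sketch} explains the argument. The complete proof of the main theorem consists of Appendices~\ref{app:core} and~\ref{app:same}. We contribute the following.
\begin{enumerate}
\item \textbf{One elementary lemma for all three regimes.} Lemma~\ref{lem:core} compares two transition counts, for any chain and any initial law. It gives the aligned theorem, and its case $T=1$ gives the direct and misaligned theorems.
\item \textbf{A sharper aligned bound.} Under the original assumptions and decision rule, we recover the margin term and improve the coverage term of the original argument from $1/(T\gamma\pi_{\min}^2r^2)$ to $1/(T\gamma\pi_{\min}r)$. Here $\gamma$ is the pseudo-spectral gap, $\pi_{\min}$ is the least stationary mass, and $r$ accounts for the initial law.
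\item \textbf{The necessary dependence on the gap.} The factor $1/\gamma$ arises in the original argument but is not displayed in the original statement. We show that no decision rule can do without it.
\end{enumerate}

\section{Related Works}

\paragraph{The original analysis of aligned CoT.}
The model, the assumptions and the three sample-complexity theorems are due to \citet{wang2026}, whose proof of the aligned theorem is the only one we know. It imports a total variation estimate and a Bernstein inequality from \citet{paulin2015}; the latter builds on the spectral methods of \citet{lezaud1998}. A second Bernstein inequality combines the trajectories into a coverage lemma, and Hoeffding's inequality is then applied to each row. Two passages need further justification: an inequality for stationary chains is used from a nonstationary start, and a bound for a fixed sample size is used at a count that depends on the samples. Neither passage occurs in our proof.

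\paragraph{Learning transition matrices.}
For entrywise accuracy $\Delta$ from a single path, \citet{wolfer2021} obtain the length $(\Delta^{-2}+\gamma^{-1})/\pi_{\min}$ up to logarithmic factors, and they show that a mixing term is necessary for estimating the kernel. The shape of our rate is therefore already known in that setting. \citet{leskela2026} estimate the kernel from many nonstationary paths. Both works combine a Paulin-type inequality for visits, a change of measure for the initial law, and a separate analysis of transitions, through an array of independent samples or a martingale. Shorter proofs of Markov chain concentration are now available \citep{huang2024,kachaiev2026}. Substituting one of them for Paulin's inequality would shorten one stage of this scheme and leave the others in place.

\paragraph{Reweighted kernels and expected future visits.}
Our ingredients are classical. Writing an exponential moment as a power of a reweighted kernel is the starting point of \citet{gillman1998} and \citet{lezaud1998}, who go on to study its top eigenvalue. Correcting a sum along a chain by its expected future value is the Poisson-equation method of \citet{glynn2002}. Related bounds are stated in terms of hitting times by \citet{moulos2020}, and in terms of spans of finite-horizon value functions by \citet{sayedana2024}. What we add is the choice of test vector: an \emph{affine} function of the expected visit count already controls the reweighted kernel, and it costs nothing extra for a nonstationary start. Our lower bound uses the hidden-pair chains of \citet[Section~4.1]{chen2026}, who trace the idea to \citet{han2023}.

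\section{Markovian Modeling}
\label{sec:model}

We use the setting of \citet{wang2026}. A task consists of stochastic matrices $P^{(1)},\dots,P^{(T)}$ on $[k]=\{1,\dots,k\}$, where $k\ge2$. A path starts at $x_0\sim\mu$ and moves from $x_{t-1}$ to $x_t$ according to $P^{(t)}$. The correct answer on input $i$ is $\arg\max_jQ_{ij}$, where
\[
Q:=P^{(1)}P^{(2)}\cdots P^{(T)}.
\]
The task is \emph{homogeneous} (aligned) if all the $P^{(t)}$ equal one matrix $P$, and \emph{heterogeneous} (misaligned) otherwise.

The context contains $n$ independent paths, and the prediction $\hat j^*(i)$ comes from the \emph{count-and-argmax} rule. Direct inference sees only the pairs $(x_0,x_T)$ and returns the most frequent output for input $i$. CoT sees whole paths, finds the most frequent successor of each state at each step, and composes the resulting $T$ maps. In the homogeneous case it pools the steps, so that every map is read from the counts
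\[
N_{xy}:=\text{the number of transitions $x\to y$ among all $nT$ observed transitions}.
\]
Ties, including those in unvisited rows, may be broken in any way.

\section{Theoretical Analysis}
\label{sec:theory}

We state the three guarantees with explicit thresholds for $n$. Throughout, $\delta\in(0,1)$, and a rule \emph{succeeds} if $\hat j^*(i)=\arg\max_jQ_{ij}$ for all $i$ simultaneously. A stochastic matrix has \emph{margin} $\Delta>0$ if each row has an entry that exceeds all other entries of that row by at least $\Delta$.

\subsection{Direct Inference}

\begin{assum}[Input coverage]\label{as:mu}
$\mu_{\min}:=\min_i\mu_i>0$.
\end{assum}

\begin{assum}[End-to-end margin]\label{as:Q}
$Q$ has margin $\Delta_Q>0$.
\end{assum}

\begin{thm}[Direct inference]\label{thm:direct}
Let Assumptions~\ref{as:mu} and~\ref{as:Q} hold. Direct inference succeeds with probability at least $1-\delta$ whenever
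\[
n\ge\frac{4}{\mu_{\min}\Delta_Q^2}\log\frac{k^2}{\delta}.
\]
\end{thm}

\subsection{Chain of Thought}

CoT makes its decisions one step at a time, so the greedy path must lead to the correct answer.

\begin{assum}[Local-global consistency]\label{as:greedy}
Row $i$ of $P^{(t)}$ has a unique maximizer $I_t(i)$, and $I_T\circ\cdots\circ I_1(i)=\arg\max_jQ_{ij}$ for every $i$.
\end{assum}

\paragraph{Homogeneous (aligned) transitions.}
Here the steps are pooled, and the rate depends on how fast a path explores the state space. The definitions of the pseudo-spectral gap and of $\chi^2$ are recalled in Appendix~\ref{app:core}.

\begin{assum}[Mixing and local margin]\label{as:P}
The common kernel $P$ has margin $\Delta_P>0$, a stationary law $\pi$ with $\pi_{\min}:=\min_i\pi_i>0$, and pseudo-spectral gap $\gamma>0$. With $\chi_0:=\sqrt{\chi^2(\mu\|\pi)}$,
\[
r:=1-\frac{\chi_0}{T\pi_{\min}\gamma}>0.
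\]
\end{assum}

Positivity of $r$ is implicit in \citet{wang2026}: their rate divides by $r$, and their coverage lemma is vacuous when $r\le0$.

\begin{thm}[Homogeneous CoT]\label{thm:same}
Let Assumptions~\ref{as:greedy} and~\ref{as:P} hold. CoT succeeds with probability at least $1-\delta$ whenever
\[
n\ge n_0:=\frac{4}{T\pi_{\min}r}\left(\frac1{\Delta_P^2}+\frac1\gamma\right)\log\frac{k^2}{\delta}.
\]
\end{thm}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
For $\beta>0$, put
\[
R(\beta):=\left(\frac{1}{T\pi_{\min}\Delta_P^2r}+\frac{1}{\beta\,T\pi_{\min}^2r^2}\right)\log\frac k\delta .
\]
Theorem~4.2 of \citet{wang2026} states that $n=\Theta(R(1))$ samples suffice.
\begin{enumerate}
\item Their argument leads to $R(\gamma)$. It needs the main term $nT\pi_{\min}r$ of their Lemma~5.2 to dominate the fluctuation $\sqrt{c_1nT\gamma^{-1}\log(k/\delta)}$, which requires $n\gtrsim\log(k/\delta)/(\gamma T\pi_{\min}^2r^2)$.
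\item Since $\pi_{\min}r\le1$, $\gamma\le1$ and $\log(k^2/\delta)\le2\log(k/\delta)$, we always have
\[
n_0\le8R(\gamma)\le(8/\gamma)R(1).
\]
So Theorem~\ref{thm:same} gives $R(\gamma)$ with an absolute constant, and the printed rate $R(1)$ with a constant depending only on $\gamma$.
\item If $\gamma\ge c\min\{\Delta_P^2,\pi_{\min}r\}$ for some $c>0$, then $c/\gamma\le\Delta_P^{-2}+(\pi_{\min}r)^{-1}$, and hence $n_0\le8(1+1/c)R(1)$.
\end{enumerate}
\end{remark}

The remaining reading of the original statement, $R(1)$ with an absolute constant for all chains, is false.

\begin{prop}[The gap cannot be dropped]\label{prop:lower}
Let $k\ge4$, $0<\varepsilon\le1/2$, and let $T\ge1/\varepsilon$ be odd. There are two homogeneous tasks that satisfy Assumptions~\ref{as:mu}, \ref{as:greedy} and~\ref{as:P}, with $\pi_{\min}=1/k$, $r=1$, $\Delta_P=1-\varepsilon$ and a common $\gamma\in[\varepsilon,2\varepsilon]$, such that any rule succeeding on each with probability at least $1-\delta$ needs
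\[
n\ge\frac{1}{8T\pi_{\min}\gamma}\log\frac1{2\delta}.
\]
\end{prop}

For example, take $k=4$, $\varepsilon=1/T$ and $\delta=e^{-T}$ with $T\ge3$ odd. Then $R(1)\le64$ for all such $T$, while at least $(T-\log2)/4$ samples are necessary. The proposition also shows that $n_0$ is optimal on these tasks, up to an absolute constant, when $\delta\le1/k$.

\paragraph{Heterogeneous (misaligned) transitions.}
Now each kernel has to be learned from its own step. Let $\mu^{(t)}$ denote the law of $x_t$.

\begin{assum}[Stepwise coverage and margin]\label{as:diff}
Every $P^{(t)}$ has margin $\Delta>0$, and $\mu^{(t)}_i\ge q_{\min}>0$ for all $i$ and all $0\le t<T$.
\end{assum}

\begin{thm}[Heterogeneous CoT]\label{thm:diff}
Let Assumptions~\ref{as:greedy} and~\ref{as:diff} hold. CoT succeeds with probability at least $1-\delta$ whenever
\[
n\ge\frac{4}{q_{\min}\Delta^2}\log\frac{Tk^2}{\delta}.
\]
\end{thm}

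Theorems~\ref{thm:direct} and~\ref{thm:diff} have the same rates as Theorems~4.1 and~4.3 of \citet{wang2026}.

\section{Proof Sketch}
\label{sec:sketch}

Row $i$ can be decided wrongly only if some rival $b$ receives at least as many votes as the best successor $a$. We bound the probability of this event through
\begin{equation}\label{eq:g}
g_s(x):=\sum_{t=0}^{s-1}(P^t)_{xi},
\end{equation}
the expected number of votes cast in row $i$ by an $s$-step path from $x$. In particular, $g_0=0$.

\begin{lem}[Comparison of two counts]\label{lem:core}
Let $P$ be any stochastic matrix, and count the transitions of $n$ independent $T$-step paths with any initial law $\mu$. Suppose that $P_{ia}-P_{ib}\ge\Delta>0$, and that $\max g_s-\min g_s\le B$ for $0\le s<T$. Then, with $\mu g_T:=\sum_x\mu_xg_T(x)$,
\[
\Pr\{N_{ib}\ge N_{ia}\}\le\exp\left(-\frac{n\,\mu g_T}{4/\Delta^2+B}\right).
\]
\end{lem}

The numerator is the expected number of votes in row $i$. In the denominator, $4/\Delta^2$ is the usual price of resolving a margin $\Delta$. Dependence adds only $B$, a bound on how many expected votes a path can gain from a favorable starting point.

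To prove the lemma, multiply $P_{ib}$ by $1+\Delta$, divide $P_{ia}$ by $1+\Delta$, and call the new matrix $K$. Markov's inequality bounds the probability by $(\mu K^T\one)^n$. The matrix $K$ agrees with $P$ outside row $i$, and in that row it loses mass at least $\Delta^2/2$. We apply it to a vector of the form $c-g_s$, with $c$ a constant. If $c-g_s(i)\ge4/\Delta^2$, the lost mass pays for a full visit to $i$, and
\[
K(c-g_s)\le c-g_{s+1}.
\]
Iterating this inequality, with $c$ raised in step with $\min g_s$, proves the lemma.

When $T=1$ we may take $B=0$, which yields Theorems~\ref{thm:direct} and~\ref{thm:diff}. For Theorem~\ref{thm:same}, put $\rho=\pi_i/\pi_{\min}$. Cauchy--Schwarz gives $\mu g_T\ge\rho\,T\pi_{\min}r$ and allows $B=4\rho/\gamma$. The factor $\rho$ cancels in the exponent, and a union bound finishes the proof.

\section{Conclusion and Discussions}

The three sample-complexity bounds in the Markovian model of CoT follow from a single comparison of two transition counts. Bounding that comparison directly removes the coverage lemma, both Bernstein inequalities, and the analysis of multinomial samples of random size.

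\paragraph{Implications for alignment.}
Alignment lets all $nT$ transitions vote on one kernel, but the votes must also reach every row. In the example after Proposition~\ref{prop:lower}, the gap is of order $1/T$ and the gain over a one-step task disappears. The $1/T$ improvement thus depends on mixing as well as on alignment, even when paths start in equilibrium.

\paragraph{Future directions.}
Lemma~\ref{lem:core} assumes neither irreducibility nor aperiodicity. It could therefore be used for tasks with absorbing answer states or periodic arithmetic, where Assumption~\ref{as:P} fails but expected visit counts may be easy to compute.

\appendix

\section{Preliminaries and Core Lemma}
\label{app:core}

\paragraph{Notation.}
Laws on $[k]$ are rows and functions are columns. We write $\one$ for the all-ones function and $e_i$ for the indicator of state $i$, and we identify a scalar with the corresponding constant function. Inequalities between vectors or matrices are entrywise. A superscript $T$ is always a power.

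\paragraph{Divergence and pseudo-spectral gap.}
These notions are not needed for the core lemma. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\pi)$, and let $P^*$ be the adjoint of $P$. Then $\chi^2(\nu\|\pi):=\|\nu/\pi-1\|^2$. The pseudo-spectral gap \citep{paulin2015} is
\[
\gamma:=\max_{m\ge1}\frac{1-\lambda_m}{m},
\qquad
\lambda_m:=\max\{\|P^mf\|^2:\ \pi f=0,\ \|f\|=1\};
\]
here $1-\lambda_m$ is the spectral gap of $(P^*)^mP^m$ in variational form.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
\emph{(Reweighting.)}
Let $K$ agree with $P$ except that $K_{ia}=P_{ia}/(1+\Delta)$ and $K_{ib}=(1+\Delta)P_{ib}$. By Markov's inequality, independence of the $n$ paths, and summation over the possible values of one path,
\begin{equation}\label{eq:markov}
\Pr\{N_{ib}\ge N_{ia}\}\le\mathbb{E}\,(1+\Delta)^{N_{ib}-N_{ia}}=(\mu K^T\one)^n.
\end{equation}
Since $\Delta\le1$, we have $0\le K\le2P$. Since $P_{ia}-P_{ib}\ge\Delta$, and hence $P_{ib}\le(1-\Delta)/2$,
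\begin{equation}\label{eq:loss}
1-(K\one)(i)=\frac{\Delta\,(P_{ia}-P_{ib}-\Delta P_{ib})}{1+\Delta}
\ge\frac{\Delta^2(1-P_{ib})}{1+\Delta}\ge\frac{\Delta^2}{2}.
\end{equation}

\emph{(One step.)}
By \eqref{eq:g}, $g_{s+1}=e_i+Pg_s$ and $g_{s+1}\ge g_s$. Also $g_s\le g_s(i)$, because a path collects no visits before it first reaches $i$, and then has at most $s$ steps left. Put
\[
A:=4/\Delta^2+B,\qquad m_s:=\min g_s,\qquad v_s:=A+m_s-g_s\le A .
\]
Fix $s<T$, so that $v_s(i)\ge4/\Delta^2$. Write $v_s=v_s(i)+u$, where $u:=g_s(i)-g_s\ge0$ satisfies $(Pu)(i)=g_s(i)-g_{s+1}(i)+1\le1$. By \eqref{eq:loss} and $K\le2P$,
\[
(Kv_s)(i)\le v_s(i)-2+2(Pu)(i)\le v_s(i)+(Pu)(i)-1=(Pv_s)(i)-1 .
\]
All other rows of $K$ and $P$ coincide. With $d_s:=m_{s+1}-m_s\ge0$, we therefore get
\begin{equation}\label{eq:step}
Kv_s\le Pv_s-e_i=v_{s+1}-d_s\le e^{-d_s/A}\,v_{s+1},
\end{equation}
where the last step uses $(1-e^{-d_s/A})v_{s+1}\le(1-e^{-d_s/A})A\le d_s$.

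\emph{(Iteration.)}
As $K\ge0$, $m_0=0$ and $v_0=A\one$, applying \eqref{eq:step} for $s=0,\dots,T-1$ gives $A\,K^T\one\le e^{-m_T/A}v_T$. Averaging over $\mu$ and using $1+z\le e^z$,
\[
\mu K^T\one\le e^{-m_T/A}\left(1+\frac{m_T-\mu g_T}{A}\right)\le e^{-\mu g_T/A}.
\]
Substituting into \eqref{eq:markov} proves the lemma.
\end{proof}

\section{Proofs of the Main Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:direct} (Direct inference)}
\label{app:direct}

\begin{proof}
The pairs $(x_0,x_T)$ are independent one-step paths with kernel $Q$. For one-step paths, Lemma~\ref{lem:core} holds with $B=0$ and $\mu g_1=\mu_i$. Thus a given rival ties or beats the best entry of a given row with probability at most $\exp(-n\mu_{\min}\Delta_Q^2/4)\le\delta/k^2$. There are fewer than $k^2$ choices of row and rival.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:same} (Homogeneous CoT)}
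\label{app:same}

We need one estimate on expectations. It is the standard $L^2$ mixing argument, as in \citet[Proposition~3.4]{paulin2015}, and we include its proof.

\begin{lem}[Expected visits]\label{lem:mean}
Under Assumption~\ref{as:P}, for every state $i$, every law $\nu$ and every $s\ge0$,
\[
|\nu g_s-s\pi_i|\le\frac2\gamma\sqrt{\pi_i(1-\pi_i)\,\chi^2(\nu\|\pi)} .
\]
\end{lem}

\begin{proof}
Let $m$ attain the maximum that defines $\gamma$. The operator $P$ preserves $\pi$-means and, by Jensen's inequality, does not increase norms. On functions of mean zero, $P^m$ has norm $\sqrt{1-m\gamma}\le1-m\gamma/2$. Take $f=e_i-\pi_i$, so that $\pi f=0$ and $\|f\|^2=\pi_i(1-\pi_i)$. Applying Cauchy--Schwarz and grouping the times into blocks of length $m$,
\[
|\nu g_s-s\pi_i|=\Big|\sum_{t<s}\langle\nu/\pi-1,P^tf\rangle\Big|
\le\|\nu/\pi-1\|\,\|f\|\;m\sum_{\ell\ge0}\Big(1-\frac{m\gamma}2\Big)^{\ell}
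=\frac2\gamma\,\|\nu/\pi-1\|\,\|f\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Fix a row $i$ with best successor $a$, and let $\rho=\pi_i/\pi_{\min}\ge1$. Lemma~\ref{lem:mean} with $\nu=\mu$, together with $\pi_i(1-\pi_i)\le1/4$, gives
\[
\mu g_T\ge T\pi_i-\chi_0/\gamma\ge\rho\,(T\pi_{\min}-\chi_0/\gamma)=\rho\,T\pi_{\min}r .
\]
The point mass at $x$ has divergence $1/\pi_x-1\le1/\pi_{\min}$ from $\pi$. The same lemma then gives $|g_s(x)-s\pi_i|\le2\sqrt\rho/\gamma\le2\rho/\gamma$ for all $x$ and $s$, so we may take $B=4\rho/\gamma$. By Lemma~\ref{lem:core}, for every $b\ne a$ and $n\ge n_0$,
\[
\Pr\{N_{ib}\ge N_{ia}\}
\le\exp\left(-\frac{n\rho\,T\pi_{\min}r}{4/\Delta_P^2+4\rho/\gamma}\right)
\le\exp\left(-\frac{nT\pi_{\min}r}{4/\Delta_P^2+4/\gamma}\right)\le\frac{\delta}{k^2}.
\]
A union bound over $(i,b)$ shows that, with probability at least $1-\delta$, the best successor strictly wins the count in every row. On that event CoT outputs $I_T\circ\cdots\circ I_1(i)$ on each input $i$, which is correct by Assumption~\ref{as:greedy}.
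\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (The gap cannot be dropped)}

\begin{proof}
We use hidden-pair chains as in \citet{chen2026}. Let $\sigma$ be either the identity on $[k]$ or the transposition of $1$ and $2$. Let $\mu$ be uniform, and set
\[
P_{xy}=(1-\varepsilon)\one\{y=\sigma(x)\}+\varepsilon/k .
\]

\emph{(Assumptions.)}
In both cases $\pi=\mu$, so $r=1$, and the margin is $1-\varepsilon$. If $\pi f=0$, then $Pf=(1-\varepsilon)f\circ\sigma$. Hence $\lambda_m=(1-\varepsilon)^{2m}$, and since $1-z^m\le m(1-z)$ on $[0,1]$, we get $\gamma=1-(1-\varepsilon)^2\in[\varepsilon,2\varepsilon]$. As $T$ is odd, $\sigma^T=\sigma$, and $Q$ has the same form as $P$ with $1-(1-\varepsilon)^T$ in place of $\varepsilon$. So Assumption~\ref{as:greedy} holds, and the correct answer on input $1$ is $\sigma(1)$, which differs between the two tasks.

\emph{(Indistinguishability.)}
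Let $E$ be the event that no path ever occupies state $1$ or $2$. Each data set in $E$ has the same probability under both tasks. The two failure probabilities of any rule, randomized or not, therefore add up to at least $\Pr(E)$. Using $1-z\ge e^{-2z}$ on $[0,1/2]$ and $1\le T\varepsilon\le T\gamma$,
\[
2\delta\ge\Pr(E)=\Big(1-\frac2k\Big)^n\Big(1-\frac{2\varepsilon}k\Big)^{nT}
\ge e^{-4n(1+T\varepsilon)/k}\ge e^{-8nT\pi_{\min}\gamma}.
\]
Taking logarithms gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diff} (Heterogeneous CoT)}

\begin{proof}
For a fixed $t$, the $n$ pairs $(x_{t-1},x_t)$ are independent one-step paths with kernel $P^{(t)}$ and initial law $\mu^{(t-1)}$. As in Appendix~\ref{app:direct}, a given rival ties or beats the best entry of a given row with probability at most $\exp(-nq_{\min}\Delta^2/4)\le\delta/(Tk^2)$. A union bound over steps, rows and rivals shows that all the maps $I_t$ are recovered with probability at least $1-\delta$. Their composition is correct by Assumption~\ref{as:greedy}.
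\end{proof}

\end{document}
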